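\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cE}{\mathfrak{E}}
\newcommand{\cF}{\mathfrak{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{\large\bf ON THE POSSIBLE SEQUENCES OF LOGARITHMIC ENERGIES\\ FOR RANDOM MATRICES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which sequences occur as the penalised logarithmic energies of the mean spectral distributions of one random array. Every sequence whose lower limit exceeds the equilibrium value $3/4$ occurs exactly, from some dimension on, for a real symmetric Wigner array with bounded, centered, unit-variance entries; these examples have infinite energy in dimension one. For centered unit-variance i.i.d.\ arrays, the energy is either infinite in every dimension or converges to $3/4$, and it converges precisely when the entry law is log-H\"older continuous of some positive order.
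\end{abstract}

\section{Introduction}

\subsection{Background}

The entropic central limit theorem has two halves. Relative entropy with respect to the Gaussian decreases along normalised sums \cite{ABBN}. By a theorem of Barron \cite{Barron}, it also tends to zero as soon as it is finite for one sum.

Chafa\"i, Dadoun, and Youssef \cite{CDY} asked whether the penalised logarithmic energy of a mean spectral distribution likewise decreases to its equilibrium value as the dimension grows. They verified this for three Gaussian models, and pointed out that finiteness of the energy is an issue for general entries. Assiotis \cite{Assiotis} then found a Wigner array whose energy rises from dimension one to two, and an i.i.d.\ array whose energy rises from dimension two to three.

Once monotonicity is lost, one may ask whether the energies in different dimensions are related at all. \emph{Which sequences are the energy sequences of a single array?} In particular, does the analogue of Barron's theorem survive? The semicircle and circular laws do not decide this, because the energy is only lower semicontinuous. We know of no earlier study of the question. It turns out to have opposite answers in the two models.

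We follow the notation of \cite{Assiotis}. For a probability measure $\mu$ on $\R$ or $\C$ with finite second moment $m_2(\mu)$, put
\[
 \cE(\mu)=\iint\log\frac1{|x-y|}\,\mu(\dd x)\mu(\dd y),\qquad
 \cF_\R=\tfrac12m_2+\cE,\qquad \cF_\C=m_2+\cE .
\]
Both penalised energies take values in $[3/4,+\infty]$. The minimum is attained by the semicircle law $\sigma$ and the circular law $\omega$, respectively. The empirical spectral distribution of a matrix $\bA$ is denoted by $\mu_\bA$.

All our Wigner arrays are real symmetric and have the same off-diagonal law. Put $c=1+\sqrt2$ and, for $i<j$,
\[
 \Prob(\mathsf W_{ij}=c)=\frac1{1+c^2},\qquad
 \Prob(\mathsf W_{ij}=-1/c)=\frac{c^2}{1+c^2}.
\]
This law is centered with variance one. The diagonal law $\xi$ ranges over the set $\cP$ of centered laws on $[-2,2]$ with variance one, and the entries on and above the diagonal are independent. With $\bM_n=(\mathsf W_{ij})_{i,j\le n}$, write
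\[
 \rho_n^\xi=\E[\mu_{\bM_n/\sqrt n}],\qquad \cF_n(\xi)=\cF_\R(\rho_n^\xi).
\]
Note that $m_2(\rho_n^\xi)=1$, as required in \cite[Question~1.1]{CDY}.

\subsection{Main results}

Our first theorem says that the Wigner energies in all dimensions $n\ge3$ can be prescribed simultaneously and exactly, above a baseline which tends to $3/4$.

\begin{thm}\label{ThmWigner}
Consider the Wigner arrays just described.
\begin{enumerate}
\item[(a)] If $\xi\in\cP$ and $\cF_1(\xi)<\infty$, then every $\cF_n(\xi)$ is finite and $\cF_n(\xi)\to3/4$.
\item[(b)] Let $\xi_0\in\cP$ have a bounded density, and let $(a_n)_{n\ge3}$ be any sequence in $\R\cup\{+\infty\}$ with $\inf_{n\ge3}(a_n-\cF_n(\xi_0))>0$. Then there is an absolutely continuous $\xi\in\cP$, as close to $\xi_0$ in total variation as desired, such that
\[
 \cF_n(\xi)=a_n\qquad\text{for every }n\ge3 .
\]
\end{enumerate}
\end{thm}

Taking $\xi_0=\sigma$, we see that every sequence with $\liminf a_n>3/4$ agrees with an energy sequence for all large $n$. The energy can thus eventually equal $1$, or equal $n$, or be infinite exactly at the primes. Since $\cF_\R\ge3/4$, only the boundary case $\liminf a_n=3/4$ is left out. By (a), the laws in (b) have infinite energy in dimension one. We make no claim about dimension two.

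Our second theorem says that i.i.d.\ arrays obey Barron's dichotomy, and it identifies the entry laws on each side. Only a second moment is assumed. For a complex random variable $\sX$, put
\[
 Q(r)=\sup_{z\in\C}\Prob(|\sX-z|\le r).
\]

\begin{thm}\label{ThmIID}
Let $\E\sX=0$ and $\E|\sX|^2=1$, let $\bM_n$ have i.i.d.\ entries distributed as $\sX$, and set $\nu_n=\E[\mu_{\bM_n/\sqrt n}]$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\cF_\C(\nu_n)<\infty$ for at least one $n$.
\item[(ii)] For some $\alpha\in(0,1]$, $Q(r)=O((\log(1/r))^{-\alpha})$ as $r\downarrow0$.
\item[(iii)] $\cF_\C(\nu_n)\to3/4$.
\end{enumerate}
Moreover, finiteness in dimension $n$ gives (ii) with $\alpha=1/(4n)$, and (ii) gives finiteness in every dimension $n\ge64/\alpha$.
\end{thm}

The Wigner construction starts from two ideas of \cite{Assiotis}. A spectral cluster of mass $a$ and width $\eps$ carries energy about $a^2\log(1/\eps)$, and clusters can be produced on the event that many entries agree. The new ingredient is a cluster that forms in one chosen dimension $m$ only. Suppose that all off-diagonal entries of an $m\times m$ matrix equal $c$, and that its diagonal entries are $mck_i/(w+k_i)$. Then
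\begin{equation}\label{EqResonance}
 k_1+\dots+k_m=0\quad\Longrightarrow\quad
 (w+k_i)_{i\le m}\text{ is an eigenvector with eigenvalue }(m-1)c .
\end{equation}
For random integers $k_i$ of size $N$, two independent such matrices share an eigenvalue with probability at least of order $N^{-2}$. We show that, for a suitable $w$, this probability is $o(N^{-2})$ uniformly over all other dimensions $n\ge3$. Smoothing at a scale $\eps$ with $\log(1/\eps)$ of order $N^2$ then changes one of these energies and barely affects the others.

In the i.i.d.\ case the difficulty is that $\alpha$ may be small, so that $\log|\sX-z|$ need not be integrable. We need a small-ball bound for shifted determinants of fixed size which involves a high power of $Q(r)$. For comparison, the bounds of Shkredov and Shparlinski \cite{SS} for uniform laws on finite real sets involve powers below two. We combine the row replacement of Kahn, Koml\'os, and Szemer\'edi \cite{KKS} with a cell decomposition of the kind used in incidence geometry and in \cite{SS}. The passage to large dimensions then uses the singular value estimates of Tao and Vu \cite{TV08,TV10}.

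\section{Elementary collision bounds}

We first separate the Wigner energy into a regular part and a part due to close eigenvalues. Let $\mathsf L,\mathsf L'$ be independent samples from the unnormalised measure $\E[\mu_{\bM_n}]$, and put $\kappa_n^\xi(r)=\Prob(|\mathsf L-\mathsf L'|\le r)$. For $0<\delta\le1$ we have $\cF_n(\xi)=S_n(\xi,\delta)+T_n(\xi,\delta)$, where
\[
 S_n(\xi,\delta)=\frac12+\E\log\frac{\sqrt n}{\max(|\mathsf L-\mathsf L'|,\delta)},
 \qquad
 T_n(\xi,\delta)=\int_0^\delta\kappa_n^\xi(r)\,\frac{\dd r}r .
\]
We always have $\|\bM_n\|\le3n$. We shall use Bai's rate of convergence \cite{Bai}:
\begin{equation}\label{EqBai}
 \sup_{\xi\in\cP}\,\sup_{x\in\R}\,
 |\rho_n^\xi((-\infty,x])-\sigma((-\infty,x])|\le Cn^{-1/4}.
\end{equation}
It is uniform in $\xi$ because Bai's theorem allows the entry laws to depend on $n$, subject to a common fourth-moment bound.

The next lemma shows that the regular part is insensitive to small changes of $\xi$, in all dimensions at once.

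\begin{lem}\label{LemRegular}
For fixed $\delta$, $S_n(\xi,\delta)\to3/4$ uniformly on $\cP$. The functions $S_n(\cdot,\delta)$, $n\ge1$, are equicontinuous in total variation.
\end{lem}

\begin{proof}
On $[-3\sqrt n,3\sqrt n]$ the kernel $-\log\max(|x-y|,\delta/\sqrt n)$ has variation at most $2\log(6n/\delta)$ in each variable. By \eqref{EqBai} and integration by parts, its integrals against $\rho_n^\xi\otimes\rho_n^\xi$ and $\sigma\otimes\sigma$ differ by $o(1)$, uniformly in $\xi$. The second integral tends to $\cE(\sigma)=1/4$. For each fixed $n$, $S_n$ is the mean of a bounded function of $2n$ samples from $\xi$, so it is Lipschitz in total variation. Equicontinuity follows.
\end{proof}

The following lemma bounds collisions of eigenvalues by collisions of diagonal entries. It is an $L^2$ form of spectral averaging \cite{SW}; see \cite{Marx} for other results on averaging against singular laws.

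\begin{lem}\label{LemAveraging}
For all $\xi\in\cP$, $n\ge1$ and $r>0$, we have $\kappa_n^\xi(r)\le72\,\kappa_1^\xi(r)$.
\end{lem}

\begin{proof}
By exchangeability, $\E[\mu_{\bM_n}]$ is the mean spectral measure at $e_1$. Fix all entries except $\mathsf W_{11}=t$, and call this spectral measure $\zeta_t$. Schur's formula gives $\int(x-z)^{-1}\zeta_t(\dd x)=(t-\Omega(z))^{-1}$, where $\Omega$ does not depend on $t$ and $\operatorname{Im}\Omega(z)\ge\operatorname{Im}z>0$. With $\psi_r(x)=r/(\pi(x^2+r^2))$, the kernel
\[
 G(x,t)=(\psi_r*\zeta_t)(x)=\frac1\pi\operatorname{Im}\frac1{t-\Omega(x+ir)}
\]
integrates to one in each variable, so it is a contraction on $L^2(\R)$. It changes by a factor of at most $3$ when $t$ moves by at most $r$. Hence
\[
 \int G(x,t)\,\xi(\dd t)\le3\int G(x,t)h(t)\,\dd t,\qquad h(t)=\xi([t-r,t])/r .
\]
Since $\|h\|_2^2\le\kappa_1^\xi(r)/r$, averaging over the other entries gives
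\[
 9\kappa_1^\xi(r)\ge r\,\|\psi_r*\E[\mu_{\bM_n}]\|_2^2
 =r\,\E\,\psi_{2r}(\mathsf L-\mathsf L')\ge\frac2{5\pi}\kappa_n^\xi(r).\qedhere
\]
\end{proof}

Letting $r\downarrow0$ in $\int G(x,t)\,\dd t=1$ also gives the usual spectral averaging bound: for every interval $I$,
\begin{equation}\label{EqAveraging}
 \int_\R\zeta_t(I)\,\dd t\le|I| .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{ThmWigner}(a)]
By Lemma~\ref{LemAveraging}, $0\le T_n(\xi,\delta)\le72\,T_1(\xi,\delta)$. The right side is finite and tends to zero with $\delta$. Apply Lemma~\ref{LemRegular}.
\end{proof}

\section{The resonant Wigner construction}

\subsection{The perturbation}

Fix $m\ge3$, $p\in(0,1)$, and $\xi\in\cP$ with density at most $\Lambda$, where $\Lambda\ge1$. For a large integer $N$, put
\[
 g=mc,\qquad d(w,k)=\frac{gk}{w+k},\qquad W_N=[2gN,4gN],\qquad r_N=\mathrm e^{-\sqrt N}.
\]
For $w\in W_N$ and $0<\eps\le r_N$, let $\gamma$ be the law of $d(w,k)+\eps\mathsf U$, where $k$ is uniform on $\{\pm1,\dots,\pm N\}$ and $\mathsf U$ is independent and uniform on $[-1,1]$. The points $d(w,k)$ lie in $[-3/5,3/5]$ and are at least $1/(5N)$ apart. In particular $\gamma$ lives on $[-1,1]$.

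Let $\upsilon$ be the uniform law on an interval, chosen so that $(\gamma+7\upsilon)/8$ is centered with variance one. Its mean lies in $[-1/7,1/7]$ and its variance in $[48/49,8/7]$, so it lives on $[-2,2]$ and has density at most one. Define
\[
 \xi'=(1-p)\xi+\frac p8(\gamma+7\upsilon)\in\cP .
\]
For an interval $I$, the mass $\gamma(I)$ is at most $C(|I|+1/N)$ and at most $|I|/(2\eps)$. Lemma~\ref{LemAveraging} therefore gives an absolute constant $C_0$ such that, for all $n$ and $r$,
\begin{equation}\label{EqCrude}
 \kappa_n^\xi(r)\le C_0\Lambda r,\qquad
 \kappa_n^{\xi'}(r)\le C_0\Lambda\bigl(r+\min(1/N,r/\eps)\bigr).
\end{equation}

We sample the matrix with diagonal law $\xi'$ as follows. Let $\bA$ be its off-diagonal part. Mark each index independently with probability $p/8$, and let $R$ be the marked set. The $i$th diagonal entry is $d(w,k_i)+\eps\mathsf U_i$ if $i\in R$. Otherwise it is a variable $y_i\in[-2,2]$ with density at most $\Lambda$. We call $(\bA,R,(k_i)_{i\in R})$ the \emph{configuration}; its law does not depend on $w$ or $\eps$. Let $\bH(w,y)$ be the matrix with all $\mathsf U_i$ set to zero.

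Call $(\bA,R)$ \emph{good} if $\|\bA_{R^c,R}\,v\|\ge\|v\|$ for all $v\in\R^R$. The next lemma says that the unmarked entries then smooth out every eigenvalue. It will control large dimensions.

\begin{lem}\label{LemGood}
The pair $(\bA,R)$ is good with probability at least $1-C\mathrm e^{-bn}$, for absolute constants $C,b>0$. Fix a good pair and fix the marked diagonal entries in $[-2,2]$. Then the probability that there is an eigenvalue in a given interval $I$ is at most $37n^3\Lambda|I|$.
\end{lem}

\begin{proof}
Except with exponentially small probability, $|R|\le n/4$. The entries of $\bA_{R^c,R}$ are i.i.d., bounded and centered, with variance one. By \cite[Theorem~1.1]{RV}, the least singular value of such an $n_1\times n_2$ matrix, $n_1\ge n_2$, is at most $t(\sqrt{n_1}-\sqrt{n_2-1})$ with probability at most $(Ct)^{n_1-n_2+1}+\mathrm e^{-bn_1}$. A small fixed $t$ gives the first claim.

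For a unit eigenvector $v$ with eigenvalue $\lambda$, we have $\bA_{R^c,R}v_R=(\lambda-(\bM_n)_{R^c,R^c})v_{R^c}$. Thus $\|v_R\|\le6n\|v_{R^c}\|$ and $1\le37n^2\|v_{R^c}\|^2$. The number of eigenvalues in $I$ is therefore at most $37n^2\sum_{i\notin R}\langle e_i,\mathbf 1_I(\bM_n)e_i\rangle$. Apply \eqref{EqAveraging} to each $y_i$.
\end{proof}

\subsection{Absence of resonance in other dimensions}

Treat $w$ and $y$ as indeterminates, and put $\chi(\lambda)=\det(\lambda-\bH(w,y))$. Take a second, independent configuration, with matrix $\bH'(w,y')$ and polynomial $\chi'$. Call the two configurations \emph{linked} if $\chi$ and $\chi'$ have a nonconstant common factor over $\C(w,y,y')$. The following lemma shows that \eqref{EqResonance} has no counterpart in any other dimension $n\ge3$.

\begin{lem}\label{LemLinked}
As $N\to\infty$, $\ \sup_{n\ge3,\,n\ne m}\Prob(\text{linked})=o(N^{-2})$.
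\end{lem}

\begin{proof}
A monic factor of $\chi$ does not involve $y'$, and a monic factor of $\chi'$ does not involve $y$. Linked configurations thus share a monic irreducible factor $F\in\C(w)[\lambda]$. By a pole of $F$ we mean a pole of one of its coefficients. If $F\mid\chi$, the roots of $F$ are eigenvalues of $\bH(w,0)$. Hence the poles of $F$ are among the points $-k_i$, and $F$ is regular at $w=0$ and $w=\infty$.

Say that $F$ has type $s=0,1,2$ if it has zero, one, or at least two poles. Given $(\bA,R)$, let $P(F)$ be the probability over $k$ that $F\mid\chi$, and let $\Sigma_s$ be the sum of $P(F)$ over all $F$ of type $s$.

\emph{Step 1: $P(F)\le(n/N)^{s+1}$ for $F$ of type $s$.}
Select $s$ poles of $F$. There are at most $n^s$ choices of indices at which $-k_i$ equals these poles, and each has probability $(2N)^{-s}$. Condition on one choice, say the indices $1,\dots,s$. Take a generic $w_0\in\C$, depending only on $F$, and a root $\lambda_0$ of $F(w_0,\cdot)$.

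We claim that $\det(\bH(w_0,y)-\lambda_0)$ is a nonzero polynomial in the other $n-s$ diagonal entries. This is clear if $s=0$. If it fails, then extracting coefficients shows that all principal minors containing $1,\dots,s$ vanish identically. Write $u_i=d(w_0,k_i)-\lambda_0$. For $s=1$ we get $u_1=0$ and then $A_{12}^2=0$, which is false. For $s=2$ we get, using $n\ge3$,
\[
 u_1u_2=A_{12}^2,\qquad u_1A_{23}^2+u_2A_{13}^2=2A_{12}A_{13}A_{23}.
\]
These force $u_1=A_{12}A_{13}/A_{23}$ and $u_2=A_{12}A_{23}/A_{13}$, so $u_1-u_2$ lies in a fixed finite set. But $k_1\ne k_2$, so $u_1-u_2$ is a nonconstant function of $w_0$, and a generic $w_0$ avoids that set. This proves the claim.

If $F\mid\chi$, the determinant vanishes for all $y$. A certain nonzero multi-affine polynomial in the remaining marked entries must then vanish. Since $k\mapsto d(w_0,k)$ is injective, the Schwartz--Zippel bound gives this event probability at most $n/(2N)$. This completes Step 1, and independence of the two configurations gives
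\begin{equation}\label{EqLinked}
 \Prob(\text{linked})\le\sum_{s=0}^2(n/N)^{s+1}\,\E\Sigma_s .
\end{equation}

\emph{Step 2: reduction to fixed $n$.}
Always $\Sigma_s\le n$. A factor of type $0$ has constant coefficients. Taking $w=\infty$ and $y=0$ shows that it is $\lambda-\lambda_0$ for an eigenvalue $\lambda_0$ of $\bA$. So $\Sigma_0\le n^2/N$ by Step 1. If $(\bA,R)$ is good, every $\Sigma_s$ vanishes. Indeed, for $w\in W_N$, a root of $F(w,\cdot)$ would be an eigenvalue for all $y$, contrary to Lemma~\ref{LemGood}. Thus \eqref{EqLinked} is at most $Cn^4\mathrm e^{-bn}N^{-2}$. It now suffices to prove that $\Sigma_1=O(N^{-1})$ and $\Sigma_0=O(N^{-2})$ for each fixed $n\ne m$ and each $(\bA,R)$.

\emph{Step 3: one pole.}
The event that two of the $k_i$ agree contributes at most $n^3/N$ to $\Sigma_1$. If the $k_i$ are distinct, the coefficients of $\chi$ have only simple poles, and by Gauss's lemma so do those of $F$. A factor of type $1$ is then determined by its pole and by its values at $w=0$ and $w=\infty$. These values are monic divisors of the characteristic polynomials of $\bA+g\diag(\mathbf 1_R)$ and $\bA$, which do not depend on $k$. There are thus at most $2N4^n$ candidates, each with $P(F)\le(n/N)^2$.

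\emph{Step 4: no pole.}
Fix an eigenvalue $\lambda_0$ of $\bA$ and put $\bB=\bA-\lambda_0$. With $t_i=gx_i/(1+x_i)$, consider the nonzero multi-affine polynomial
\[
 D(x)=\det\bigl(\bB+\diag(x)(\bB+g)\bigr)=\det(\bB+\diag(t))\prod_{i=1}^n(1+x_i).
\]
Taking $x_i=k_i/w$ gives $t_i=d(w,k_i)$. So $\lambda-\lambda_0$ divides $\chi$ exactly when $k$ lies in the proper algebraic cone
\[
 V=\{k\in\C^R:\ D(zk,x_{R^c})=0\text{ for all }z\text{ and }x_{R^c}\}.
\]
If $V$ is empty or has codimension at least two, it contains a fraction $O(N^{-2})$ of our grid, as required. Otherwise $V$ has a component $\{h=0\}$, where $h(x_R)$ is irreducible and homogeneous, and then $D=hh_1$ for a polynomial $h_1$. We show that this forces $n=m$.

As $D$ is multi-affine, $h$ and $h_1$ involve disjoint sets of variables. Suppose that $h$ involves $x_i$ but not $x_j$. Then $\det(\bB+\diag(t))$ is a product of two polynomials in disjoint sets of variables which separate $t_i$ from $t_j$. So is its coefficient of $\prod_{l\ne i,j}t_l$, namely $(t_i-\lambda_0)(t_j-\lambda_0)-A_{ij}^2$. This is impossible since $A_{ij}\ne0$. Hence $h$ involves all $n$ variables, $h_1$ is constant, and $D$ is homogeneous.

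Let $\beta_i$ be the eigenvalues of $\bB$. Then $D(z,\dots,z)=\prod_i(\beta_i+z(\beta_i+g))$ is a monomial, so every $\beta_i$ is $0$ or $-g$. If $\ell$ of them equal $-g$, then $\Tr\bA=0$ gives
\[
 \Tr\bA^2=g^2\ell(n-\ell)/n\in c^2\mathbb Q .
\]
Since $c^4=17+12\sqrt2$ is irrational, no entry of $\bA$ equals $-1/c$. All off-diagonal entries therefore equal $c$, and the two eigenvalues of $\bA$ differ by $nc$. They also differ by $g=mc$, so $n=m$.
\end{proof}

We next choose a numerical value of $w$ at which unlinked configurations typically have well separated spectra.

\begin{lem}\label{LemChoice}
One can choose $w=w_N\in W_N$ so that, as $N\to\infty$,
\[
 \sup_{0<\eps\le r_N}\ \sup_{n\ge3,\,n\ne m}\kappa_n^{\xi'}(r_N)=o(N^{-2}).
\]
\end{lem}

\begin{proof}
For $n\ge N^{10}$, \eqref{EqBai} gives the bound $C(r_N+N^{-5/2})$. For $(\log N)^2<n<N^{10}$, Lemma~\ref{LemGood} gives $74n^3\Lambda r_N+C\mathrm e^{-bn}$. Both bounds hold for every $w$. Assume from now on that $n\le(\log N)^2$ and that $N$ is large.

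Fix two unlinked configurations. In $\bH\otimes\mathbf I-\mathbf I\otimes\bH'$, multiply row $(i,j)$ by $w+k_i$ if $i\in R$, and by $w+k'_j$ if $j\in R'$. The determinant of the result is a nonzero polynomial $\mathcal R(w,y,y')$ over $\mathbb Z[\sqrt2]$ of degree at most $2n^2$. The Galois conjugates of its coefficients have modulus at most $(C_mn^2N^2)^{n^2}\le N^{3n^2}$. A nonzero element of $\mathbb Z[\sqrt2]$ times its conjugate is a nonzero integer, so every nonzero coefficient has modulus at least $N^{-3n^2}$.

Consider the box on which $w\in W_N$ and $y_i,y'_j\in[-2,2]$, and let $\Delta$ be the distance between the spectra of $\bH$ and $\bH'$. On this box,
\[
 |\mathcal R|\le(5gN)^{2n^2}(6n)^{n^2}\Delta\le N^{3n^2}\Delta .
\]
A polynomial of degree $e$ in one real variable, with leading coefficient $a$, has modulus at least $|a|\tau^e$ outside a set of length $2e\tau$. Apply this to the successive leading coefficients of $\mathcal R$, one variable at a time. It gives $|\mathcal R|\ge N^{-3n^2}\tau^{2n^2}$ outside a fraction $4n^2\tau$ of the box. For $\tau=\exp(-N^{1/4})$, this inequality implies $\Delta>3r_N$.

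Let $\Theta_n(w)$ be the probability that the configurations are unlinked and $\Delta\le3r_N$, when the $y_i,y'_j$ are uniform on $[-2,2]$. By averaging, some $w\in W_N$ satisfies $\sum_{n\le(\log N)^2}\Theta_n(w)\le4(\log N)^6\tau$. The terms $\eps\mathsf U_i$ move each eigenvalue by at most $r_N$, so
\[
 \kappa_n^{\xi'}(r_N)\le\Prob(\text{linked})+(4\Lambda)^{2n}\Theta_n(w).
\]
The last term is at most $\exp(O((\log N)^2)-N^{1/4})$. Lemma~\ref{LemLinked} handles the first.
\end{proof}

\subsection{Prescribing the energies}

We can now raise the energy in one dimension by an exact amount. Theorem~\ref{ThmWigner}(b) will follow by iteration.

\begin{lem}\label{LemRaise}
Let $\xi\in\cP$ have a bounded density, and let $m\ge3$ and $t,\eta>0$. There is $\xi'\in\cP$ with a bounded density such that $\xi'\ge(1-\eta)\xi$ and
\[
 \cF_m(\xi')=\cF_m(\xi)+t,\qquad
 \sup_{n\ge3,\,n\ne m}|\cF_n(\xi')-\cF_n(\xi)|\le\eta .
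\]
\end{lem}

\begin{proof}
We may assume $\eta<\min(t,1)$. Choose $\delta$ with $C_0\Lambda\delta\le\eta/4$, so that $T_n(\xi,\delta)\le\eta/4$ for all $n$. By Lemma~\ref{LemRegular}, choose $p\le\eta$ so small that $|S_n(\xi',\delta)-S_n(\xi,\delta)|\le\eta/2$ for all $n,N,w,\eps$.

In dimension $m$, consider the event that all off-diagonal entries equal $c$, all indices are marked, and $\sum k_i=0$. Taking $1\le k_1,\dots,k_{m-1}\le N/m$ shows that it has probability at least $b_0/N$, where $b_0=b_0(m,p)>0$. By \eqref{EqResonance},
\begin{equation}\label{EqLower}
 \kappa_m^{\xi'}(2\eps)\ge\bigl(b_0/(mN)\bigr)^2 .
\end{equation}
Put $\Gamma=(t+2)(m/b_0)^2$, take $w=w_N$, and let $\eps$ range over $[\mathrm e^{-\Gamma N^2},r_N]$.

Integrating \eqref{EqCrude} over $(0,\eps)\cup(r_N,\delta)$, and using monotonicity on $[\eps,r_N]$, gives
\[
 T_n(\xi',\delta)\le\frac\eta4
 +C_0\Lambda\,\frac{1+\log N+\sqrt N}N
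 +\kappa_n^{\xi'}(r_N)\log\frac{r_N}\eps .
\]
For large $N$, Lemma~\ref{LemChoice} makes this at most $\eta/2$ for all $n\ge3$ with $n\ne m$ and all $\eps$ in our range. This proves the bound for $n\ne m$.

For $n=m$ and $\eps=r_N$ the last term vanishes, so $\cF_m(\xi')-\cF_m(\xi)\le\eta<t$. For $\eps=\mathrm e^{-\Gamma N^2}$, \eqref{EqLower} gives $T_m(\xi',\delta)\ge t+2-o(1)$, so $\cF_m(\xi')-\cF_m(\xi)>t$. Fix a large $N$. As $\eps$ varies in our range, $\xi'$ varies continuously in total variation and has uniformly bounded density. By Lemma~\ref{LemAveraging}, $\cF_m(\xi')$ is the uniform limit, as $\delta'\downarrow0$, of the continuous functions $\eps\mapsto S_m(\xi',\delta')$. The intermediate value theorem gives the required $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmWigner}(b)]
Let $(m_j)_{j\ge0}$ list every integer at least $3$ infinitely often, and fix $\eta\in(0,1)$. Suppose that $\xi_j$ has a bounded density and that $\theta_j=\inf_{n\ge3}(a_n-\cF_n(\xi_j))>0$. Obtain $\xi_{j+1}$ from Lemma~\ref{LemRaise} with
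\[
 m=m_j,\qquad t=\min\Bigl(1,\frac{a_m-\cF_m(\xi_j)}2\Bigr),
 \qquad \eta_j=\min\Bigl(\frac\eta{2^{j+1}},\frac{\theta_j}2\Bigr).
\]
Then $\theta_{j+1}\ge\theta_j/2$, so the construction continues.

Fix $n\ge3$. If $a_n=\infty$, then $\cF_n(\xi_j)$ increases by one infinitely often and its other changes are summable, so it tends to infinity. If $a_n<\infty$, the positive gaps $G_j=a_n-\cF_n(\xi_j)$ satisfy $G_{j+1}\le G_j+\eta_j$, so they converge. Infinitely often $G_{j+1}=G_j-\min(1,G_j/2)$, so their limit is zero. In both cases $\cF_n(\xi_j)\to a_n$.

Put $q_j=\prod_{i\ge j}(1-\eta_i)$, so that $q_j\uparrow1$. The measures $q_j\xi_j$ increase to an absolutely continuous $\xi\in\cP$ with $\xi\ge(1-\eta)\xi_0$. Up to an additive constant, $\cF_n$ equals $\E\log(6n/|\mathsf L-\mathsf L'|)$, which is the integral of a nonnegative function against the $2n$-fold product of the diagonal law. Monotone convergence gives $\cF_n(\xi)=\lim_j\cF_n(\xi_j)=a_n$.
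\end{proof}

\section{The i.i.d.\ dichotomy}

\subsection{A small-ball bound for determinants}

In this subsection $\sX$ need not be normalised, $r>0$ is fixed, and $q=Q(r)$. Constants $C_n$ depend only on $n$. Split $\{1,\dots,n\}$ into two sets $J_1,J_2$ of sizes at least $\lfloor n/2\rfloor$.

The first lemma replaces a random row by one which is still spread out, but is much more likely to satisfy any given linear constraint.

\begin{lem}\label{LemSwap}
Suppose that $\sX$ is bounded, with nonnegative real and imaginary parts. There is a random variable $\mathsf Y$, with $\sup_z\Prob(|\mathsf Y-z|\le r)\le2q^{1/3}$, that has the following property. Let $\mathbf x$ consist of $n$ independent copies of $\sX$. Let $\mathbf y_i$ consist of independent copies of $\mathsf Y$ on $J_i$ and zeros elsewhere. If $\Phi$ is a linear map from $\C^n$ to a Hilbert space and $0<\delta\le r\max_j\|\Phi e_j\|$, then for every $u\in\C^n$,
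\[
 \Prob(\|\Phi(\mathbf x+u)\|\le\delta)\le C_nq^{1/3}\max_{i=1,2}\Prob(\|\Phi\mathbf y_i\|\le\delta).
\]
\end{lem}

\begin{proof}
Interleaving binary digits gives a Borel injection $\iota$ of the quadrant into $\R$, under which each half-open dyadic square is the preimage of an interval. Realise $\iota(\sX)$ as a nondecreasing function of a uniform variable on $(0,1)$. Cut $(0,1)$ into $K=\lceil q^{-2/3}\rceil$ equal \emph{cells}, and let $E_l\subset\C$ be the set of values of $\sX$ on cell $l$. By monotonicity, at most two of the $E_l$ meet a given dyadic square without being contained in it.

Let $\mathsf Y$ be the difference of two conditionally independent samples of $\sX$ from the same random cell. Its concentration at radius $r$ is at most $Kq\le2q^{1/3}$.

Put $v_j=\Phi e_j$, and assume that $\|v_{j_0}\|\ge\delta/r$ with $j_0\in J_1$. Let $l_j$ be the cell of $x_j$. Tile the range of $\Phi$ by cubes of diameter $\delta$. Call a cube $\mathcal C$ \emph{reachable} if it meets $\sum_{j\in J_1}E_{l_j}v_j$. We claim that
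\begin{equation}\label{EqReach}
 \Prob(\mathcal C\text{ is reachable})\le C_nq^{2/3}.
\end{equation}
For $j\in J_1$ put $D_j=\|v_j\|\operatorname{diam}E_{l_j}$. If $\mathcal C$ is reachable and all $D_j\le\delta$, then $\sum_{J_1}x_jv_j$ is within $(n+1)\delta$ of a fixed point. Given the other coordinates, this confines $x_{j_0}$ to a disk of radius $(n+1)r$, which has probability at most $C_nq$.

Otherwise, for some $j$ we have $D_j\ge\varrho$, where $\varrho=\max(\delta,\max_{i\ne j}D_i)$. Condition on the other coordinates and their cells. Then $E_{l_j}$ must have diameter at least $\varrho/\|v_j\|$ and must meet a fixed disk of radius $n\varrho/\|v_j\|$. Cover this disk by $C_n$ dyadic squares of diameter less than $\varrho/\|v_j\|$. At most $2C_n$ of the $K$ cells qualify. A union bound over $j$ proves \eqref{EqReach}.

Put $\mathsf V_i=\sum_{j\in J_i}x_jv_j$ and $\pi_i=\sum_{\mathcal C}\Prob(\mathsf V_i\in\mathcal C)^2$. On the event $\|\Phi(\mathbf x+u)\|\le\delta$, the cube containing either $\mathsf V_i$ determines that of the other up to $C_n$ choices. By Cauchy--Schwarz, this event has probability at most $C_n\sqrt{\pi_1\pi_2}$. Cauchy--Schwarz also gives
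\[
 \Prob(\mathsf V_1\in\mathcal C)^2\le
 \Prob(\mathcal C\text{ is reachable})\;
 \E\bigl[\Prob(\mathsf V_1\in\mathcal C\mid\text{cells})^2\bigr].
\]
Summed over $\mathcal C$, the last expectation is the probability that two conditionally independent copies of $\mathsf V_1$ lie in the same cube. This is at most $\Prob(\|\Phi\mathbf y_1\|\le\delta)$. Hence $\pi_1\le C_nq^{2/3}\Prob(\|\Phi\mathbf y_1\|\le\delta)$. The same argument without \eqref{EqReach} gives $\pi_2\le\Prob(\|\Phi\mathbf y_2\|\le\delta)$.
\end{proof}

Replacing $k$ rows in turn produces the high power of $Q(r)$ that we need.

\begin{lem}\label{LemDet}
Let $\bM_n$ have i.i.d.\ entries distributed as any complex random variable $\sX$. If $n\ge4k\ge4$, then for every deterministic matrix $\bB$ and every $r>0$,
\[
 \Prob\bigl(|\det(\bM_n+\bB)|\le(r/\sqrt n)^n\bigr)\le C_n\,Q(r)^{k/3}.
\]
\end{lem}

\begin{proof}
By conditioning on $|\sX|\le L$ and letting $L\to\infty$, we may assume that $\sX$ is bounded. After a translation, absorbed into $\bB$, Lemma~\ref{LemSwap} applies.

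Put $s=r/\sqrt n$. Consider $j$ independent vectors, each distributed as $\mathbf y_1$ or $\mathbf y_2$, followed by the first $\ell$ rows of $\bM_n+\bB$. Let $P(j,\ell)$ be the largest probability, over the $2^j$ choices, that their exterior product has norm at most $s^{j+\ell}$. We must bound $P(0,n)$.

Let $\mathbf w$ be the exterior product of all these vectors but the last, and set $\Phi x=\mathbf w\wedge x$. As $\mathbf w$ has degree less than $n$, we have $\sum_i\|\Phi e_i\|^2\ge\|\mathbf w\|^2$. If $\|\mathbf w\|>s^{j+\ell-1}$, then Lemma~\ref{LemSwap} applies with $\delta=s^{j+\ell}$. Therefore
\[
 P(j,\ell)\le P(j,\ell-1)+C_nq^{1/3}P(j+1,\ell-1).
\]
Iterate from $(0,n)$ until $j=k$ or $j+\ell=n-k$, which takes at most $2k$ steps. Terms with $j=k$ carry the factor $q^{k/3}$. It remains to show that $P(j,\ell)\le n(2q^{1/3})^k$ when $j<k$ and $j+\ell=n-k$.

We use Odlyzko's argument, as in \cite{KKS}. On the event in question, some vector $\mathbf z$ of our list is within distance $s$ of the span of its predecessors. The orthogonal complement of that span contains a $k$-dimensional space supported on the random coordinates of $\mathbf z$. For the first $j$ vectors this holds because $\lfloor n/2\rfloor-k\ge k$. In that space choose $v_1,\dots,v_k$ successively, so that $v_a$ has sup norm one, attained at a coordinate $i_a$, and vanishes at $i_1,\dots,i_{a-1}$. Then $|\langle v_a,\mathbf z\rangle|\le s\sqrt n=r$ for every $a$. Reveal the coordinates $i_k,\dots,i_1$ last, in this order. Each is confined to a known disk of radius $r$, which has probability at most $2q^{1/3}$.
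\end{proof}

\subsection{Uniform integrability and convergence}

Now let $\sX$ be as in Theorem~\ref{ThmIID}. Write $s_1\ge\dots\ge s_n$ for singular values. We use the following known results.
\begin{itemize}
\item \cite[Theorem~2.1]{TV08}: for all $A,C_1>0$ there is $B$ such that $\Prob(s_n(\bM_n+\bB)\le n^{-B})=O(n^{-A})$, uniformly over deterministic $\bB$ with $\|\bB\|\le n^{C_1}$.
\item \cite[Proposition~5.1]{TV10}: a row of $\bM_n$ is within distance $\sqrt i/2$ of a given subspace of codimension $i$, where $n^{0.99}\le i<n$, with probability $O(\exp(-n^{0.01}))$.
\item The circular law \cite{TV10}: $\nu_n\to\omega$ weakly.
\item Weyl's inequality: $\sum_jf(|\lambda_j|)\le\sum_jf(s_j)$ if $t\mapsto f(\mathrm e^t)$ is convex and nondecreasing.
\end{itemize}

The next lemma controls the singularity of the logarithmic kernel uniformly in the dimension.

\begin{lem}\label{LemUI}
If (ii) holds, then
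\[
 \sup_{n\ge64/\alpha}\ \sup_{z\in\C}\int\Bigl(\log^+\frac1{|z-z'|}\Bigr)^2\nu_n(\dd z')<\infty .
\]
\end{lem}

\begin{proof}
Put $k=\lceil15/\alpha\rceil$, so that $4k\le64/\alpha$. For $4k\le\ell<8k$, Lemma~\ref{LemDet} and (ii) give
\[
 \sup_\bB\Prob\bigl(|\det(\bM_\ell+\bB)|\le\mathrm e^{-t}\bigr)\le Ct^{-5},\qquad t\ge1 .
\]
For $n\ge4k$, split the indices into consecutive blocks with sizes in $[4k,8k)$. Then $\det(\bM_n+\bB)$ is the product of the determinants of the successive Schur complements on these blocks. Given the entries outside its diagonal block, each complement has the form $\bM_\ell+\bB'$ with $\bB'$ fixed; in particular it is almost surely invertible. Minkowski's inequality gives
\[
 \sup_\bB\bigl\|\log^+|\det(\bM_n+\bB)|^{-1}\bigr\|_{L^4}\le Cn .
\]

Let $\mathbf Z=\bM_n/\sqrt n-z$ and $\Xi=\frac1n\sum_j(\log^+s_j(\mathbf Z)^{-1})^2$. By Weyl's inequality for $\mathbf Z^{-1}$, it suffices to bound $\E\Xi$. Since $s_n(\mathbf Z)\ge|\det\mathbf Z|/\|\mathbf Z\|^{n-1}$ and $\E\|\bM_n\|^2\le n^2$,
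\begin{equation}\label{EqXi}
 \|\Xi\|_{L^2}\le Cn^2\log^2(n+|z|).
\end{equation}
If $|z|>n^4$, then $\Xi=0$ unless $\|\bM_n\|>\sqrt n|z|/2$. That event has probability at most $4n/|z|^2$, so \eqref{EqXi} and Cauchy--Schwarz give $\E\Xi\le C$.

For $|z|\le n^4$ we argue as in \cite{TV10}. Let $n^{0.99}\le i\le n/2$, and let $\mathbf Z'$ consist of the first $n-i$ rows of $\sqrt n\,\mathbf Z$. Apply the distance bound to row $j$ and to a subspace of codimension $i$ containing $e_j$ and the other rows. Except with probability $O(n\exp(-n^{0.01}))$, every row of $\mathbf Z'$ is at distance at least $\sqrt i/2$ from the span of the others. The sum of the inverse squares of these distances equals $\sum_js_j(\mathbf Z')^{-2}$, which is thus at most $4n/i$. Keeping its $i$ largest terms and using interlacing, we get $s_{n-2i+1}(\mathbf Z)\ge i/(2n)$.

Outside an event of probability $O(n^{-6})$, this holds for all such $i$, and also $s_n(\mathbf Z)\ge n^{-C}$. There,
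\[
 \Xi\le Cn^{-0.01}\log^2n+\frac Cn\sum_{i\le n}\log^2\frac{2n}i\le C .
\]
By \eqref{EqXi}, the exceptional event contributes $O(n^{-1}\log^2n)$ to $\E\Xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmIID}]
By Weyl's inequality, $m_2(\nu_n)\le1$. So the energy of $\nu_n$ is finite exactly when
$I_n=\iint\log^+|z-z'|^{-1}\,\nu_n(\dd z)\nu_n(\dd z')$ is finite. Clearly (iii) implies (i).

Assume $I_n<\infty$. Let $r$ be small and put $q=Q(r)$. In proving (ii) we may suppose $q\ge r$. If $n=1$, then $q^2\log(1/(2r))\le I_1$, which suffices. Let $n\ge2$, and choose a disk of radius $r$ that contains $\sX$ with probability at least $q/2$. By Chebyshev's inequality its points have modulus $O(r^{-1/2})$. With probability at least $(q/2)^{2n}(3/4)^{n^2}$, all entries of the first two rows lie in this disk and all other entries have modulus at most $2$. Subtracting the second row from the first then shows that $|\det\bM_n|\le C_n\sqrt r$. Hence
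\[
 \nu_n\{|z|\le C_nr^{1/(2n)}\}\ge q^{2n}/C_n,
 \qquad\text{and so}\qquad q^{4n}\log(1/r)\le C_nI_n
\]
for small $r$. This is (ii) with $\alpha=1/(4n)$.

Finally, assume (ii). By Lemma~\ref{LemUI} and the second-moment bound, $\log|z-z'|$ is bounded in $L^2(\nu_n\otimes\nu_n)$, uniformly in $n\ge64/\alpha$. These energies are therefore finite, and the circular law gives $\cE(\nu_n)\to\cE(\omega)=1/4$. For the penalty, Weyl's inequality and the Marchenko--Pastur theorem give, with $s_j=s_j(\bM_n/\sqrt n)$,
\[
 \int(|z|^2-4)_+\,\nu_n(\dd z)
 \le\E\,\frac1n\sum_j(s_j^2-4)_+
 =1-\E\,\frac1n\sum_j\min(s_j^2,4)\longrightarrow0 .
\]
Since $\min(|z|^2,4)$ is bounded and continuous, $m_2(\nu_n)\to m_2(\omega)=1/2$. This proves (iii).
\end{proof}

\end{document}
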